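# Sharp sampling exponents for off-policy constrained optimal control with exact data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many exact velocity samples are needed to learn an $\varepsilon$-optimal controller for an unknown control-affine system with saturating inputs. The state dimension is $n\ge2$, the dynamics have Hölder smoothness $s\ge1$, and the cost is undiscounted, with a quadratic state penalty and the standard nonquadratic input penalty. We assume a known locally stabilizing policy and a Lipschitz condition on the optimal cost. Three different exponents occur. Independent uniform sampling is polynomially better than every deterministic scheme, even an adaptive one. A multilevel random batch is polynomially better still, and its exponent is optimal among batches chosen in advance. For Lipschitz dynamics and $n\ge3$, the three sample sizes are $\varepsilon^{-n}$, $\varepsilon^{-n+n/(2n+4)}$ and $\varepsilon^{-n+1/2}$. For $s\ge2$, no adaptive exploration improves the exponent of the best batch. The results count samples, not arithmetic operations.

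*Keywords:* Constrained optimal control; Off-policy reinforcement learning; Hamilton–Jacobi–Bellman equation; Weighted residuals; Monte-Carlo sampling

## 1. Introduction

Input saturation can be built into an optimal control problem through a nonquadratic cost (Lyshevski, 1998). The resulting Hamilton–Jacobi–Bellman equation (HJBE) can then be treated by successive approximation (Abu-Khalaf & Lewis, 2005). Off-policy reinforcement learning (RL) replaces the model in such iterations by recorded data (Jiang & Jiang, 2014). For the constrained problem, Luo, Wu, Huang, and Liu (2015) collect one batch of noise-free data and evaluate weighted residuals on it by Monte-Carlo integration. They ask that the batch be rich, and they argue that off-policy data overcome inadequate exploration. This raises three questions. How large must the batch be? Does randomness help when the plant and the measurements are deterministic? Is anything lost by choosing the batch in advance?

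Recent finite-sample results concern other settings. Yao, Zhang, Yang, and Zhu (2026) give local guarantees for one-batch policy iteration on uniformly elliptic diffusions. Haußmann, Çelikok, and Kandemir (2026) obtain minimax rates for discounted discrete-time problems with noisy rewards. Koochakzadeh and Makin (2026) bound the number of demonstrations needed to certify Lyapunov decrease.

The value of randomness has been studied in numerical analysis. For stochastic dynamic programming, Chow and Tsitsiklis (1989) proved deterministic lower bounds, and Rust (1997) showed that sampling the expectations can help. Randomization also helps for initial value problems (Heinrich & Milla, 2008). It does not improve the rate for global optimization or uniform approximation of Hölder functions (Novak, 1988), and independent samples are nearly optimal for many linear problems (Hinrichs, Krieg, Novak, Prochno, & Ullrich, 2019).

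The closest result to ours is the complexity of parametric integration (Heinrich & Sindambiwe, 1999), whose multilevel idea we use. We also use the control variates and random-sign lower bounds of Bakhvalov (1959). Averaging of errors along an integral curve appears in Koltchinskii, Sakhanenko, and Cai (2007), and counting of thin tubes around curves in Arias-Castro, Donoho, and Huo (2006). In optimal control, the relevant curves form an infinite-dimensional family that depends on the unknown system.

This paper answers the first two questions for the class of systems in Definition 1, and the third when the smoothness is at least two. The mechanism is as follows. Put $\gamma=\min\{s/2,1\}$. At resolution $r$, a near-optimal trajectory crosses about $r^{-\gamma}$ cells between two independent decisions. Only sums over such rows of cells matter, and sums can be estimated by sampling.

Section 2 states the problem and the main theorem. Section 3 counts near-optimal trajectories, and Section 4 develops the learning method. Lower bounds are proved in Section 5, and Section 6 concludes.

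*Notation:* $|\cdot|$ is the Euclidean or operator norm, $B_R$ is the closed ball of radius $R$ about the origin, and $t_+=\max\{t,0\}$. Positive constants $c,C$ may change from line to line and depend only on the fixed problem data. We write $A\asymp B$ when $cB\le A\le CB$. The entropy of a set of curves at resolution $\eta$ is the logarithm of its $\eta$-covering number in the supremum norm.

## 2. Problem description

The plant is
$$\dot x=F(x,u)=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U=[-\beta,\beta]^m,\tag{1}$$
where $n\ge2$ and $m\ge1$. With $G=[f,g]$ and $\bar u=(1,u^{\mathrm T})^{\mathrm T}$, we have $F=G\bar u$. The cost is
$$V(x_0;u)=\int_0^\infty\big(|x|^2+W(u)\big)\,dt,\qquad W(u)=2\sum_{l=1}^m r_l\int_0^{u_l}\varphi^{-1}(\mu)\,d\mu .\tag{2}$$
Here $r_l>0$, and $\varphi:\mathbb R\to(-\beta,\beta)$ is a smooth odd bijection with $0<\varphi'\le C$, such as $\beta\tanh(\cdot/\beta)$. Thus $W$ is strongly convex.

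Let $V^*$ be the infimum of (2) over measurable inputs. This is the function sought in the HJBE. It may be nondifferentiable, and it may be infinite far from the origin, so we also use $\bar V=\min\{V^*,2\}$. Fix a known Lipschitz policy $u^{(0)}:\mathbb R^n\to\mathcal U$ with $u^{(0)}(0)=0$.

**Definition 1** (*System class*). Let $s\ge1$ and $k_s=\lceil s\rceil-1$. The class $\Sigma(s,\Lambda)$ consists of the systems with the following properties.

- (A1) $f(0)=0$, $|g|\le\Lambda$, and $G$ is $\Lambda$-Lipschitz. Its derivatives of orders $1,\dots,k_s$ are bounded by $\Lambda$, and those of order $k_s$ are $(s-k_s)$-Hölder with constant $\Lambda$.
- (A2) $|\bar V(x)-\bar V(x')|\le\Lambda(|x|+|x'|)|x-x'|$ for all $x,x'$.
- (A3) The cost of $u^{(0)}$ from $x$ is at most $\Lambda|x|^2$ when $|x|\le1/\Lambda$. □

We write $C^s$ for this Hölder smoothness, so $s=1$ means Lipschitz.

Since $|F|\le C(|x|+|u|)$, we have $-\frac{d}{dt}|x|^2\le C(|x|^2+W(u))$. A finite cost forces $\liminf|x(t)|=0$. Together with (A2), this gives
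$$V^*(x)\ge c|x|^2,\qquad \bar V(x)\le\Lambda|x|^2.\tag{3}$$
Fix $R\ge1$ such that $\{V^*<2\}\subset B_R$ throughout the class, and fix a cube $\mathcal X\supset B_{2R+1}$.

Condition (A2) follows from a standard hypothesis.

**Lemma 1.** *Assume (A1). If $G$ is continuously differentiable near $0$ and $(Df(0),g(0))$ is stabilizable, then (A2) holds with a constant that depends on $G$ only through the constant in (A1) and its restriction to a neighborhood of $0$.*

**Proof.** Choose $K_0$ so that $Df(0)+g(0)K_0$ is Hurwitz, with Lyapunov matrix $P$. Let $(y,u)$ be a trajectory from $x$ with cost $V_0\le2$. For small $\eta$, put $E=\{t:|y|+|u|\le\eta\}$. The complement of $E$ has measure at most $C/\eta^2$.

From $x'$, apply $u+1_EK_0e$, where $e$ is the deviation from $y$. While $|e|\le\eta$, this input lies in $\mathcal U$. Moreover, $e^{\mathrm T}Pe$ decays at a fixed exponential rate on $E$ and grows at a bounded rate elsewhere. Hence $|e(t)|\le C\exp(-ct)|x'-x|$ when $|x'-x|\le c_0$, for a small constant $c_0$. The extra cost is at most
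$$C\int_0^\infty(|y|+|u|+|e|)|e|\,dt\le C\big(\sqrt{V_0}+|x'-x|\big)|x'-x|.$$
Taking $x=0$ gives $\bar V(x')\le C|x'|^2$. Letting $V_0\downarrow V^*(x)$ then gives the required bound on $\bar V(x')-\bar V(x)$. That bound is trivial if $\bar V(x)=2$ or $|x'-x|>c_0$. □

**Definition 2** (*Controller*). A controller assigns an input to each system and initial state, without anticipation: if two systems agree on an open set, their inputs and trajectories from a point of that set agree until they leave it. It is *$\varepsilon$-optimal* if its cost is at most $V^*(x_0)+\varepsilon$ whenever $V^*(x_0)\le1$. □

This covers well-posed static, sampled-data and dynamic feedback, including feedback that keeps learning from the exact state during operation.

**Definition 3** (*Sampling schemes*). A sample is a triple $(x_k,u_k,F(x_k,u_k))$. We compare four ways to choose the pairs $(x_k,u_k)$:

- **det:** deterministically, possibly using earlier samples;
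- **iid:** independently and uniformly on $\mathcal X\times\mathcal U$;
- **off:** from any joint distribution, before any velocity is observed;
- **ad:** with both randomness and dependence on earlier samples.

For each type, $M_\bullet(\varepsilon)$ is the least number of samples from which a measurable, possibly randomized rule returns an $\varepsilon$-optimal controller with probability at least $9/10$, for every system in $\Sigma(s,\Lambda)$. □

**Theorem 1.** *Let $n\ge2$, $s\ge1$ and $\gamma=\min\{s/2,1\}$, and let $\Lambda$ be sufficiently large. Define*
$$\alpha_{\rm det}=\frac ns,\qquad \alpha_{\rm iid}=\frac ns\Big(1-\frac{\gamma}{n+2s}\Big),\qquad \alpha_{\rm off}=\frac ns\Big(1-\frac{\gamma}{\max\{n,\,2s+\gamma\}}\Big).$$
*For each of these three types and all small $\varepsilon$,*
$$\varepsilon^{-\alpha_\bullet}\log^{-C}(1/\varepsilon)\le M_\bullet(\varepsilon)\le\varepsilon^{-\alpha_\bullet}\log^{C}(1/\varepsilon).\tag{4}$$
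*If $s\ge2$, then (4) also holds for $M_{\rm ad}$, with exponent $\alpha_{\rm off}$.*

We always have $\alpha_{\rm off}<\alpha_{\rm iid}<\alpha_{\rm det}$. For Lipschitz dynamics, the exponents are:

| State dimension | Deterministic | Independent uniform | Best off-policy batch |
|---|---|---|---|
| $n=2$ | $2$ | $7/4$ | $8/5$ |
| $n\ge3$ | $n$ | $n-\frac{n}{2n+4}$ | $n-\frac12$ |

## 3. Model-based analysis of near-optimal trajectories

Let $0<\tau\le1$. For an input $v$ with trajectory $y$ from $x\in B_R$, put
$$J_x(v)=\int_0^\tau\big(|y|^2+W(v)\big)dt+\bar V(y(\tau)).$$
Dynamic programming gives $J_x\ge\bar V(x)$, and $\inf J_x=V^*(x)$ if $V^*(x)<2$.

For a fixed input $u$ and $\kappa\in\{0,1\}$, the functional $J_x(v)+\kappa\|v-u\|_{L^2}^2$ has a minimizer $v$, by weak compactness and convexity in the input. We use the maximum principle for Lipschitz data with a free endpoint (Clarke, 2013, Chapter 22). It gives an absolutely continuous $p$ such that, almost everywhere,
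$$|p(\tau)|\le2\Lambda|y(\tau)|,\quad|\dot p|\le C(|p|+|y|),\quad v=\Phi\big(g(y)^{\mathrm T}p+2\kappa(v-u)\big).\tag{5}$$
Here $\Phi(\zeta)_l=-\varphi(\zeta_l/2r_l)$, so $\Phi$ is Lipschitz. If $s>1$, then $\dot p=-2y-D_xF(y,v)^{\mathrm T}p$.

**Lemma 2.** *There is $K\ge1$, independent of $\tau$, with the following property. If $0<V^*(x)<2$ and $\rho=|x|$, a minimizer $u$ of $J_x$ and its trajectory $\xi$ satisfy*
$$|u|,\ |\dot u|,\ |\dot\xi|,\ |\ddot\xi|\le K\rho,\qquad|\dot\xi(0)|\ge\rho/K.\tag{6}$$

**Proof.** By (3), $\|u\|_{L^2}\le C\rho$, so $|\xi|\le C\rho$. With $\kappa=0$, (5) gives $|p|,|\dot p|,|u|\le C\rho$. Equations (1) and (5) then bound $\dot\xi$, $\dot u$ and $\ddot\xi$ in turn. Optimality and (A2) give
$$\int_0^t|\xi|^2\le\bar V(x)-\bar V(\xi(t))\le\Lambda(\rho+|\xi(t)|)\,|\xi(t)-x|.$$
Dividing by $t$ and letting $t\to0$ yields $|\dot\xi(0)|\ge\rho/2\Lambda$. □

From now on, $\tau=1/(2K^2)$. Until the end of Section 4, $h$ is a small negative power of two, and
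$$\varepsilon=h^s,\qquad L=\log(1/\varepsilon).$$

An *arc* is a pair $\mathbf a=(\xi,u):[0,\tau]\to\mathbb R^n\times\mathcal U$ that satisfies (6), with $\rho=|\xi(0)|\in[\sqrt\varepsilon,R]$ and
$$\operatorname{cost}(\mathbf a)=\int_0^\tau\big(|\xi|^2+W(u)\big)dt\le2.$$
An arc need not solve (1).

By the choice of $\tau$, we have $\rho/2\le|\xi|\le3\rho/2$, so $\operatorname{cost}(\mathbf a)\ge c\rho^2$. The component of $\dot\xi$ along $\dot\xi(0)$ is at least $\rho/2K$. Hence
$$\text{an arc spends time at most }Cr/(\rho+r)\text{ in any ball of radius }r.\tag{7}$$

Define the residual, the Bellman error and the total error of an arc by
$$\sigma(\mathbf a)=\max_t\Big|\xi(t)-\xi(0)-\int_0^tG(\xi)\bar u\Big|,\tag{8}$$
$$e(\mathbf a)=\operatorname{cost}(\mathbf a)+\bar V(\xi(\tau))-\bar V(\xi(0)),\qquad\delta(\mathbf a)=\rho\,\sigma(\mathbf a)+e(\mathbf a)_+.$$
Note that $\sigma\le C\rho$ and $\delta\le C$. By Gronwall's inequality, the true trajectory under $u$ from $x=\xi(0)$ stays within $C\sigma$ of $\xi$. Its running cost therefore differs from $\operatorname{cost}(\mathbf a)$ by at most $C\rho\sigma$, and
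$$0\le J_x(u)-\bar V(x)\le e(\mathbf a)+C\rho\,\sigma(\mathbf a).\tag{9}$$

**Lemma 3.** *For $0<\eta\le1$, the curves of the arcs with $\delta(\mathbf a)\le\delta$ have entropy at resolution $\eta$ at most*
$$C\big(\eta^{\gamma-1}+\log(1/\eta)+\sqrt\delta/\eta\big).$$

**Proof.** We use two classical bounds. A bounded set of curves with bounded second derivatives has entropy at most $C\eta^{-1/2}$ (Kolmogorov & Tikhomirov, 1959). A ball of radius $A$ in $H^1(0,\tau)$ has entropy at most $CA/\eta$ (Birman & Solomjak, 1967). The first settles $s=1$, so let $s>1$.

The function inside the modulus in (8) is bounded by $\sigma$, and its second derivative by $C\rho$. By the interpolation inequality for derivatives, its first derivative is at most $C\sqrt{\rho\sigma}\le C\sqrt\delta$.

Let $v$ minimize $J_x(v)+\|v-u\|^2_{L^2}$, with trajectory $y$. By (9), $\|v-u\|_{L^2}\le C\sqrt\delta$. Gronwall's inequality gives $\|\xi-y\|_{H^1}\le C\sqrt\delta$. It therefore suffices to cover the curves $y$.

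Put $v_0=\Phi(g(y)^{\mathrm T}p)$. By (5), the pair $(y,p)$ is bounded and $|v-v_0|\le C|v-u|$. Thus
$$\dot y=F(y,v_0)+\dot E_1,\qquad\dot p=-2y-D_xF(y,v_0)^{\mathrm T}p+\dot E_2,$$
where $\|(E_1,E_2)\|_{H^1}\le C\sqrt\delta$. At an entropy cost of $C\sqrt\delta/\eta$, confine $(E_1,E_2)$ to one ball of radius $\eta$ in the supremum norm.

Set $\ell=\eta^{1-\gamma}$, and divide $[0,\tau]$ into at most $C/\ell$ intervals of length at most $\ell$. At each left endpoint, record the grid cube of side $\eta$ that contains $(y,\ell p)$.

Consider two solutions with the same cube at $t_i$, and put $D=|\Delta y|+\ell|\Delta p|$. The first vector field above is Lipschitz. The second changes by at most $C(|\Delta y|^{2\gamma-1}+|\Delta p|)$, and $|\Delta y|^{2\gamma-1}\le\ell^{-2}(\eta+|\Delta y|)$. Hence
$$D(t)\le C\eta+\frac C\ell\int_{t_i}^t(\eta+D),$$
so $D\le C\eta$ on that interval.

Each cube thus has at most $C$ possible successors, and solutions with the same record are $C\eta$-close. The number of records is at most $(C/\eta)^{2n}C^{C/\ell}$. Rescaling $\eta$ completes the proof. □

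## 4. Data-based constrained optimal control

### 4.1. Weighted residuals along arcs

We estimate $G$ by a field $\tilde G$ that may be inaccurate pointwise but has accurate integrals along near-optimal arcs. For a matrix field $Z$, define
$$\|Z\|_*=\sup_{\mathbf a}\ \frac{\rho}{\sqrt{1+\delta(\mathbf a)/\varepsilon}}\ \max_t\Big|\int_0^tZ(\xi)\bar u\Big|.$$
This seminorm is used only in the analysis. It is at most $C\sup_{B_{2R}}|Z|$.

**Lemma 4.** *Let $h\le r\le1$, and let $Z_k$ be finitely many independent random matrix fields. Suppose each is either zero or supported within distance $Cr$ of a center, is bounded by $A$, and has Lipschitz constant at most $A/r$. Suppose every ball of radius $r$ contains at most $Cq$ centers in expectation. Then*
$$\mathbb E\Big\|\sum_k(Z_k-\mathbb EZ_k)\Big\|_*\le CAL^3\big(\sqrt{qr^\gamma}+r^\gamma\big).$$

**Proof.** Divide the arcs into $O(L^2)$ classes on which $|\xi(0)|\asymp\rho$ and $\varepsilon+\delta(\mathbf a)\asymp\delta$, with $\delta\ge\varepsilon$. Fix a class, and put
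$$\bar\rho=\rho+r,\qquad H=Lr^{\gamma-1}\sqrt{\delta/\varepsilon}.$$
Since $\sqrt\varepsilon\le r^\gamma$, Lemma 3 shows that the pairs $(\xi,t)$ have entropy at most $CHr/\eta$ at every resolution $\eta\le r$.

Integration by parts removes $\bar u$ at the cost of a constant. By symmetrization, it then suffices to bound each entry of
$$X(\xi,t)=\sum_k\epsilon_k\int_0^tZ_k(\xi),$$
where the $\epsilon_k$ are independent signs.

Let $N_*$ be the largest number of supports met by one curve of the class. Take an $r$-net of $\exp(CH)$ curves. For each of them, the number $S$ of centers within distance $Cr$ is a sum of independent indicators with mean at most $Cq\bar\rho/r$. Since $\mathbb E\exp S\le\exp(2\mathbb ES)$, we get
$$\mathbb EN_*\le C(q\bar\rho/r+H).$$

By (7), each integral in $X$ is at most $CAr/\bar\rho$. It changes by at most $CA\eta/\bar\rho$ when $(\xi,t)$ moves by $\eta$. Given the fields, the increments of $X$ are therefore sub-Gaussian with parameter $CA\sqrt{N_*}\min\{\eta,r\}/\bar\rho$.

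Dudley's inequality bounds the expected supremum by the integral of the square root of the entropy (Vershynin, 2018, Section 8.1). It gives
$$\mathbb E\sup|X|\le\frac{CA}{\bar\rho}\,\mathbb E\sqrt{N_*}\int_0^r\sqrt{Hr/\eta}\,d\eta\le\frac{CA}{\bar\rho}\big(\sqrt{qrH}+rH\big).$$
Multiply by $\rho\sqrt{\varepsilon/\delta}$ and sum over the classes. □

### 4.2. Three sampling schemes

**Lemma 5.** *There is a constant $C_0$ such that, for each of the types det, iid and off, at most $CL^9\varepsilon^{-\alpha_\bullet}$ samples yield a continuous field $\tilde G$ satisfying*
$$\|\tilde G-G\|_*\le C_0\varepsilon\tag{10}$$
*with probability at least $9/10$.*

**Proof.** *(1) Deterministic grid.* One value of $G$ costs $m+1$ samples. For dyadic $r$ and $z\in r\mathbb Z^n$, let $P_{r,z}$ be the tensor Lagrange interpolant of $G$ of degree $k_s$ on $z+[-r,r]^n$. Its error there is at most $Cr^s$. With the multilinear hat functions $\phi_{r,z}$, put $G_r=\sum_z\phi_{r,z}P_{r,z}$.

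Only the nodes needed on $B_{2R}$ are sampled. The field $\tilde G=G_h$ satisfies (10) and uses $Ch^{-n}$ samples.

*(2) Multilevel batch.* Put $D_{r,z}=\phi_{r,z}(P_{r,z}-G_{2r})$. Then
$$G_h=G_1+\sum_{h\le r\le1/2}\ \sum_zD_{r,z}.$$
Each $D_{r,z}$ is computed from $O(1)$ samples at known locations. It is bounded by $Cr^s$. Being a continuous piecewise polynomial of bounded degree on the mesh $r$, it has Lipschitz constant at most $Cr^{s-1}$.

Let $\epsilon_{r,z}$ be independent Bernoulli variables with mean
$$q_r=\min\{1,\ L^8r^{2s+\gamma}/\varepsilon^2\},$$
and set
$$\tilde G=G_1+\sum_{r,z}\frac{\epsilon_{r,z}}{q_r}D_{r,z}.\tag{11}$$
A level with $q_r=1$ has no error. At every other level, Lemma 4 with $A=Cr^s/q_r$ bounds the expected error by $C\varepsilon/L$. There are $O(L)$ levels, so $\mathbb E\|\tilde G-G\|_*\le C\varepsilon$.

The expected number of samples is at most
$$CL^9\max_{h\le r\le1}\min\{r^{-n},\ r^{2s+\gamma-n}\varepsilon^{-2}\}=CL^9\varepsilon^{-\alpha_{\rm off}}.$$
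The maximum occurs at $r=h$ if $n\ge2s+\gamma$, and at $r=\varepsilon^{2/(2s+\gamma)}$ otherwise. Markov's inequality controls both the error and the batch size. The scheme gives up if the batch exceeds its budget.

*(3) Independent samples.* Take two batches of size $M=\lceil L^6\varepsilon^{-\alpha_{\rm iid}}\rceil$. Partition $\mathcal X$ into cubes $Q$ of side $d\asymp(\log M/M)^{1/n}$, and divide each $Q\times\mathcal U$ into a fixed large number of equal small boxes. If the constant in $d$ is large, the first batch meets every box with probability tending to one.

Suppose it does. By equivalence of norms, for each matrix polynomial $P$ of degree at most $k_s$, the supremum of $|P(x)\bar u|$ on $Q\times\mathcal U$ is at most twice its maximum over the samples. On each $Q$, let $G^0$ be such a polynomial with the smallest maximal residual. Comparison with the Taylor polynomial gives $|G^0-G|\le Cd^s$.

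Let $\mathcal K$ be a smooth kernel supported in $B_1$, with integral one and vanishing moments of orders $1,\dots,k_s$. Put $\mathcal K_h=h^{-n}\mathcal K(\cdot/h)$ and $S_u=\mathbb E\bar u\bar u^{\mathrm T}$. With the second batch, define
$$\tilde G(x)=(\mathcal K_h*G^0)(x)+\frac{|\mathcal X|}M\sum_k\mathcal K_h(x-x_k)\big[F(x_k,u_k)-G^0(x_k)\bar u_k\big]\bar u_k^{\mathrm T}S_u^{-1}.\tag{12}$$
On $B_{2R}$, its mean given the first batch is $\mathcal K_h*G=G+O(h^s)$.

Apply Lemma 4 with $r=h$, $q=Mh^n$ and $A=Cd^s/q$. As $h^\gamma\le q$, the expected random error is at most
$$CL^3d^s\sqrt{h^{\gamma-n}/M}\le C\varepsilon,$$
because $s\alpha_{\rm iid}(1+2s/n)=n+2s-\gamma$. Markov's inequality gives (10). □

**Remark 1.** Integrating (12) along an arc produces a Monte-Carlo sum of weighted residuals, with weights concentrated on a thin tube around the arc. The proof also tolerates a deterministic error of size $O(\varepsilon)$ in each sample. Difference quotients over intervals of length $\Delta t\le\varepsilon$ may therefore replace the velocities. □

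### 4.3. Implementation

**Algorithm 1.** Control design from one data set.

- *Step 1*: Collect the samples and form $\tilde G$ as in Lemma 5.
- *Step 2*: Accept an arc if its residual (8), computed with $\tilde G$ in place of $G$, is at most $C_0\varepsilon/\rho$.
- *Step 3*: A *chain* is a finite sequence of accepted arcs joined end to end, stopped at the first endpoint with $|x|^2\le\varepsilon L$. Let $\hat V(x)$ be the infimum of the total costs of chains from $x$. It is zero in this ball and infinite if no chain exists.
- *Step 4*: At times $0,\tau,2\tau,\dots$, measure the state $x$. If $|x|^2\le\varepsilon L^2$ or $\hat V(x)=\infty$, switch permanently to $u^{(0)}$. Otherwise select a chain of cost at most $\hat V(x)+\varepsilon$, and apply the input of its first arc. □

The arcs form a compact set, the residual is continuous, and the cost is lower semicontinuous. The selection in Step 4 can therefore be made measurably.

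### 4.4. Convergence analysis

**Theorem 2.** *Let the system belong to $\Sigma(s,\Lambda)$, let $\varepsilon$ be small, and assume (10). For every $x_0$ with $V^*(x_0)\le1$:*

1. *$V^*(x_0)-C\varepsilon L\le\hat V(x_0)\le V^*(x_0)$.*
2. *The controller of Algorithm 1 has cost at most $V^*(x_0)+C\varepsilon L^2$, and the state tends to zero exponentially.*

**Proof.** (1) The arcs of Lemma 2 have $\delta(\mathbf a)=0$, so (10) shows that they are accepted. Each lowers $V^*$ by its cost, which is at least $c\rho^2$. They therefore form a finite chain, and $\hat V\le V^*$ on $\{V^*<2\}$.

For any accepted arc, (10) gives
$$\rho\sigma\le C_0\varepsilon+C_0\sqrt{\varepsilon(\varepsilon+\rho\sigma+e_+)}.$$
Solving this inequality and using (9), we obtain
$$\rho\sigma\le C(\varepsilon+e_+),\qquad e\ge-C\varepsilon.\tag{13}$$

Put $U=\bar V-C_1\varepsilon\log(\varepsilon+\bar V)$, with $C_1$ large. For an arc of a chain from $x$ to $x'$, let $\mu=C_1\varepsilon/(\varepsilon+\bar V(x))$. Since $\bar V(x)\asymp\rho^2\ge\varepsilon L$, we have $\mu\le1$ and $\mu\operatorname{cost}(\mathbf a)\ge cC_1\varepsilon$. Concavity of the logarithm and (13) give
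$$\operatorname{cost}(\mathbf a)+U(x')-U(x)\ge(1-\mu)e+\mu\operatorname{cost}(\mathbf a)\ge0.$$
Sum along the chain, and use $\bar V\le\Lambda\varepsilon L$ at its end. This shows that $\hat V\ge\bar V-C\varepsilon L$ everywhere.

(2) Suppose $V^*(x)\le1$ and $|x|^2>\varepsilon L^2$. By the two bounds on $\hat V$ just proved, the arc selected at $x$ has $e\le C\varepsilon L$. Then (13) and (9) give
$$J_x(u)\le V^*(x)+C\varepsilon L.\tag{14}$$
The true running cost of the step is at least $c|x|^2-C\varepsilon L$. Hence the next measured state satisfies $V^*(x_{\rm next})\le(1-c)V^*(x)$.

The switch to $u^{(0)}$ thus occurs within $CL$ steps. Summing (14) and adding the final cost, at most $\Lambda\varepsilon L^2$ by (A3), proves the cost bound. After the switch, the remaining cost is comparable to $|x|^2$ and has derivative at most $-|x|^2$. This gives exponential convergence. □

Choosing $h$ so that $Ch^sL^2$ is just below the target accuracy proves all the upper bounds in Theorem 1.

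## 5. Lower bounds

In this section, $r$ is a small mesh size and $L=\log(1/r)$. The *regret* is the cost of the controller minus $V^*$. To bound $M_\bullet$ from below, it suffices to give a random system in the class on which the learner fails with probability greater than $1/10$.

### 5.1. Test systems

Use the coordinates $z=-\log|x|$, the polar angle $y$ of $(x_1,x_2)$, and $\eta=(x_3,\dots,x_n)/|x|$. The last is absent if $n=2$. Let $b:\mathbb R\to[0,1]$ be smooth, supported in $(-1,2)$, and equal to one on $[0,1]$. Consider
$$F(x,u)=\frac{-x+b(z)\,u_1\,(-x_2,x_1,0,\dots,0)^{\mathrm T}}{1+a(x)}.\tag{15}$$

Every function $a$ below satisfies $a\ge-1/2$, is supported in $-1\le z\le4$, and is bounded in $C^s$ independently of $r$ and $\Lambda$. Near the origin, $F=-x$. By Lemma 1, these systems and all their rotations belong to $\Sigma(s,\Lambda)$ once $\Lambda$ is large.

Along trajectories, $\dot z=1/(1+a)$, $\eta$ is constant, and $y'=bu_1$, where a prime on a function of $z$ denotes $d/dz$. We start at $z=y=0$. The cost is
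$$\int_0^\infty(1+a)\big(e^{-2z}+W(u)\big)dz.\tag{16}$$
Write $w(u_1)$ for the first summand of $W$. In every construction, the initial states used have $V^*\le1/2+o(1)$, so they are covered by Definition 2.

Fix a smooth even $\chi_0:\mathbb R\to[0,1]$, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Let $\chi$ be its $n$-fold tensor product. A *cell* is a cube of side $r$ in the coordinates $(z,y,\eta)$. A *row* consists of consecutive cells in the $z$-direction. For disjoint cells with centers $p_i$ and weights $\omega_i\in[-1,1]$, put
$$a_\omega=\lambda r^se^{2z}\sum_i\omega_i\,\chi\Big(\frac{(z,y,\eta)-p_i}r\Big),\qquad\Gamma=\lambda r^{s+1}\int\chi_0,$$
where $\lambda$ is a small constant. A trajectory within $r/4$ of the axis of a row collects $\int e^{-2z}a_\omega\,dz=\Gamma\sum\omega_i$ along that row.

**Lemma 6** (*A fan of optimal trajectories*). *There are $y_1>0$ and a smooth $a_0$, supported in $2\le z\le3$, with the following property. Let $a=a_0+a_1$, with $a_1$ supported in $3\le z\le4$, and let $|\eta|\le y_1$. A trajectory with angle $\hat y$ at $z=2$ costs at least*
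$$\frac12+\int_3^4e^{-2z}a_1(z,\hat y,\eta)\,dz,$$
*and equality is attainable for every $|\hat y|\le y_1$.*

**Proof.** Let $S(y)$ be the infimum of $\int_0^2w(u_1)$ subject to $\int_0^2bu_1=y$. It is even and convex, with $S(0)=0$. For small $y$, the minimizer is $u_1=\varphi(bp/2r_1)$, and the multiplier $p$ depends smoothly on $y$. Thus $S$ is smooth near zero.

For small $y_1$, extend $\tilde S(y)=S(y)\chi_0(y/4y_1)$ with period $2\pi$. Then $\tilde S\le S$, with equality on $[-y_1,y_1]$. Set
$$a_0=-e^{2z}\,\tilde S(y)\,\chi_0(|\eta|)\,\chi_0(z-5/2)\Big/\int\chi_0 .$$
The angle is frozen for $z\ge2$. So (16) is at least the displayed quantity plus $S(\hat y)-\tilde S(\hat y)$. Optimal steering followed by $u=0$ gives equality when $|\hat y|\le y_1$. □

The next lemma reduces control to guessing signs. The function $\psi$ will be needed only for independent sampling.

**Lemma 7** (*A sequence of forks*). *For small $r$, there are a function $a_0$ and $I\asymp r^{\gamma-1}$ disjoint $z$-intervals, called gates. Each gate carries a row of $N\asymp r^{-\gamma}$ cells with axis $y=r$, $\eta=0$, and the following holds.*

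*Let $a=a_0+a_\omega+e^{2z}\partial_z\psi$, where $\psi$ is smooth, vanishes outside the gates, and satisfies $|e^{2z}\partial_z\psi|\le1/16$. Let $\Delta_j$ be the sum of the weights in gate $j$. Every controller determines signs $\hat\theta_j$, each depending on $a$ only through its values before gate $j$, such that the regret from $z=y=0$, $\eta=0$ is at least*
$$\frac\Gamma2\sum_{j:\ \hat\theta_j\Delta_j<0}|\Delta_j|-C\|\partial_y\psi\|_\infty^2.\tag{17}$$

**Proof.** For $s\ge2$, use Lemma 6 with one gate in $[3,4]$. The term $\partial_z\psi$ integrates to zero. The controller pays at least $1/2+t\Gamma\Delta_1$, where $t\in[0,1]$ is determined by $\hat y$. The optimum is at most $1/2+\Gamma\min\{0,\Delta_1\}$. Taking $\hat\theta_1=-1$ exactly when $t\ge1/2$ gives (17).

Now let $1\le s<2$, so that $\gamma=s/2$.

*Step 1: tracks.* Put $\ell=K_1r^{1-\gamma}$, with $K_1$ large, and $I=\lfloor1/\ell\rfloor$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, supported in $(0,1)$, and equal to one on $[1/4,3/4]$. Fix an integer $\nu\ge5/(2-s)$.

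On the block $[j\ell,(j+1)\ell]$, $0\le j<I$, define $T(z)=r\,\zeta(z/\ell-j)^\nu$. Set $T=0$ elsewhere. Each gate consists of $N=\lfloor\ell/2r\rfloor$ cells in the middle half of a block, where $T=r$. A *track* follows $y=T$ or $y=-T$ on each block.

Since $r/\ell^2=r^{s-1}/K_1^2$, differentiation gives
$$\frac d{dz}w'(T')=\vartheta\,T^{s-1},\qquad\vartheta=K_1^{-2}w''(T')\,\zeta^{\nu(2-s)-2}\big(\nu(\nu-1)\zeta'^2+\nu\zeta\zeta''\big),$$
where $\zeta$ and its derivatives are evaluated at $z/\ell-j$. Thus $|\vartheta|\le C/K_1^2$, $|\vartheta'|\le C/\ell$ and $|\vartheta''|\le C/\ell^2$.

*Step 2: a potential that makes the tracks optimal.* Define
$$\Psi(y,T)=\frac{|y^2-T^2|^s}{(y^2+T^2)^{s/2}},\qquad\Pi(y,T)=|T|^{s-1}(|y|-|T|)\,\chi_0\Big(\frac{|y|}{|T|}-1\Big),$$
extended by continuity. Both are homogeneous of degree $s$ and $C^s$ away from the origin, so they are $C^s$ on bounded sets. For $|y|\le\pi$, put
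$$P=\chi_0(y)\Psi(y,T)+(1-\chi_0(y))\pi^s+\vartheta\,\Pi(y,T),\qquad a_0=\frac{b(z)\chi_0(|\eta|)\,P}{e^{-2z}+w(T')}.$$
The functions $T$ and $w(T')$ have bounded first and second derivatives. The function $\Pi$ has size $O(r^s)$ and gradient $O(r^{s-1})$, while $\vartheta$ varies on the scale $\ell\ge r$. Hence $a_0$ is bounded in $C^s$ uniformly in $r$.

Let $v=\operatorname{dist}(y,2\pi\mathbb Z)$ and $D=v-T$. We have $\Psi\ge|D|^s$. Also $|\Pi-T^{s-1}D|\le4|D|^s$, since this difference vanishes for $|D|\le T/4$. For large $K_1$, it follows that
$$P\ge\vartheta T^{s-1}D+\tfrac12|D|^s,\qquad|a_0|\le C|D|,\qquad a_0\ge-Cr^s.\tag{18}$$

*Step 3: comparison with a track.* Put $a_1=a-a_0$ and
$$B=w(v')-w(T')-w'(T')D'\ge cD'^2.$$
On $[0,1]$, we have $|v'|=|u_1|$ almost everywhere, and $T'=0$ wherever $a_1\ne0$. The integrand of (16) is therefore at least
$$e^{-2z}+w(T')+w'(T')D'+P+(1+a_0+a_1)B+a_0w'(T')D'+e^{-2z}a_1.$$
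Integration by parts turns $w'(T')D'$ into $-\vartheta T^{s-1}D$. Moreover,
$$|a_0w'(T')D'|\le C(r/\ell)|D||D'|,$$
which is absorbed by the terms $D'^2$ and $|D|^s$ for small $r$. For $z>1$, we have $a\ge0$. By (18), the cost is thus at least
$$C_*+c\int_0^1\big(D'^2+|D|^s\big)dz+\int e^{-2z}a_1\,dz,\qquad C_*=\frac12+\int w(T').\tag{19}$$
A track costs exactly $C_*+\int e^{-2z}a_\omega\,dz$. Consequently,
$$V^*\le C_*+\Gamma\sum_j\min\{0,\Delta_j\}.\tag{20}$$

*Step 4: the gates.* Along any trajectory, $\int\partial_z\psi=-\int y'\partial_y\psi$, and $|y'|=|D'|$ in the gates. Half of the positive integral in (19) absorbs this term, up to $C\|\partial_y\psi\|_\infty^2$.

Set $\hat\theta_j=-1$ if $\sin y>0$ on entering gate $j$, and $\hat\theta_j=1$ otherwise. If $|D|\le r/4$ throughout the gate, its cells contribute exactly $\Gamma\Delta_j1_{\{\hat\theta_j=-1\}}$.

Otherwise, either $|D|\ge r/8$ throughout the gate, or $|D|$ passes between $r/8$ and $r/4$. In the second case, use $D'^2+|D|^s\ge2|D|^{s/2}|D'|$. In both cases,
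$$\int_{\rm gate}\big(D'^2+|D|^s\big)\ge cr^{1+s/2}.$$
The cells' contribution differs from $\Gamma\Delta_j1_{\{\hat\theta_j=-1\}}$ by at most $2\Gamma N\le\lambda K_1r^{1+s/2}$. For small $\lambda$, the other half of the positive integral absorbs this difference. Subtracting (20) proves (17). □

We will repeatedly use the following fact: a $[0,1]$-valued variable with mean at least $2/5$ is at least $1/5$ with probability at least $1/4$.

### 5.2. Deterministic and adaptive sampling

Use Lemma 6. Place a row of $N=\lfloor1/r\rfloor$ cells in $3\le z\le4$ at each $(y,\eta)\in r\mathbb Z^{n-1}$ with $|y|,|\eta|\le y_1$. There are $\asymp r^{1-n}$ rows.

Call a row *visited* if the controller enters it from the initial state with the same $\eta$. By Definition 2, this does not depend on the weights once the controller is fixed. At most one row is visited for each $\eta$, so only a fraction $O(r)$ of all rows is visited.

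*Deterministic schemes.* Run the scheme with all weights zero, and suppose $M\le cr^{-n}$. At least half the rows have at most $N/2$ sampled cells. One of them is visited with probability $O(r)$.

Give the unsampled cells of that row weight $-1$. The data do not change, and the regret is at least $\Gamma N/2\asymp r^s$ unless the row is visited. Hence
$$M_{\rm det}(\varepsilon)\ge c\,\varepsilon^{-n/s}.$$

*Randomized adaptive schemes.* Let $\mu=1/2$ or $\mu=L/\sqrt N$. Under $\mathbb P_0$, all weights are independent fair signs. Under $\mathbb P_i$, the signs in row $i$ have mean $-\mu$ instead. Reveal to the learner the weight of each cell it samples.

Let $M_i$ be the number of samples in row $i$. By the chain rule, the relative entropy of the learner's record under $\mathbb P_0$ with respect to $\mathbb P_i$ is at most $\mu^2\mathbb E_0M_i$. Suppose $M\le cr^{1-n}/\mu^2$. Pinsker's inequality then shows that the average over $i$ of $\mathbb P_i(\text{row }i\text{ is visited})$ is at most $1/2$.

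By Hoeffding's inequality, with $\mathbb P_i$-probability tending to one, row $i$ has sum at most $-3\mu N/4$ and every other row has absolute sum at most $\mu N/4$. Missing row $i$ then causes regret at least $c\mu r^s$. The two choices of $\mu$ give, for every $s\ge1$,
$$M_{\rm ad}(\varepsilon)\ge\varepsilon^{-\max\{(n-1)/s,\ 2n/(2s+1)\}}\log^{-C}(1/\varepsilon).\tag{21}$$
For $s\ge2$, this exponent equals $\alpha_{\rm off}$.

**Remark 2.** In the deterministic argument, two systems with the same data have optimal costs that differ by $cr^s$. Thus uniform approximation of $V^*$ also requires $c\varepsilon^{-n/s}$ deterministic samples. By Theorem 2(1), random sampling is polynomially better for solving the HJBE itself. □

### 5.3. Off-policy batches

Use Lemma 7 with $\psi=0$, and rotate the system and its initial state by an independent uniform rotation. The sample locations are chosen in advance, so the expected number of samples in all cells together is at most $CMr^{n-1}$. The rotation may then be revealed to the learner.

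*(a) One sign per gate.* Give all cells of gate $j$ a common fair sign, independently across gates. Suppose $M\le cr^{\gamma-n}$. The expected fraction of gates with a sampled cell is then at most $1/5$.

In every other gate, $\hat\theta_j$ is independent of the sign. So with probability at least $1/4$, at least $I/5$ signs are guessed wrongly. By (17), the regret is then at least $c\Gamma NI\asymp r^s$. Hence
$$M_{\rm off}(\varepsilon)\ge c\,\varepsilon^{-(n-\gamma)/s}.$$

*(b) One sign per cell.* Let all weights be independent fair signs, and fix a small $\iota>0$. Suppose $M\le cr^{-n}$, with $c$ small in terms of $\iota$. By Markov's inequality, the expected fraction of gates with more than $\iota^4N$ sampled cells is at most $\iota$.

Condition on the locations and the rotation. In any other gate, write $\Delta_j=S_j+U_j$, the sums over sampled and unsampled cells. Chebyshev's inequality gives $\mathbb P(|S_j|>\iota\sqrt N)\le\iota^2$. The sum $U_j$ is independent of $\hat\theta_j$, so for large $N$ the central limit theorem gives
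$$\mathbb P\big(\hat\theta_jU_j\le-2\iota\sqrt N\big)\ge\tfrac12-C\iota.$$
For small $\iota$, the expected fraction of gates with $\hat\theta_j\Delta_j\le-\iota\sqrt N$ is therefore at least $2/5$. With probability at least $1/4$, the regret is at least $c\Gamma\sqrt N\,I\asymp r^{s+\gamma/2}$. Hence
$$M_{\rm off}(\varepsilon)\ge c\,\varepsilon^{-2n/(2s+\gamma)}.$$

The larger of the exponents in (a) and (b) is $\alpha_{\rm off}$.

### 5.4. Independent sampling

Independent samples rarely form the tight clusters used in (11). We exploit this by hiding the weights under a larger perturbation that has almost no effect on the cost. Put
$$d=r^{1-\gamma/(n+2s)},\qquad M=\lfloor d^{-n}/L\rfloor.$$
Then $r\ll d\ll r^{1-\gamma}$ and $d^{2s}=o(r^s)$.

*The perturbation.* Fill each gate of Lemma 7, up to a remainder, with pairs of adjacent cubes $Q,Q'$ of side $d$, centered on the axis of its row. Both cubes have local coordinates $t\in[-1/2,1/2]^n$. Independently for each pair, let
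$$Y(t)=\chi(t)\sum_{\alpha\in\mathbb N_0^n}\upsilon_\alpha t^\alpha,$$
where the $\upsilon_\alpha$ are independent with density $\cos^2(\pi\upsilon/2)$ on $[-1,1]$. Each derivative of $Y$ has a deterministic bound.

Add $d^se^{2z}Y$ to $a$ on $Q$, and subtract it on $Q'$. The resulting perturbation is bounded in $C^s$. It has the form $e^{2z}\partial_z\psi$, with $\psi$ supported in the pairs and $|\partial_y\psi|\le Cd^s$.

Call a cell *active* if it lies in the part $[-1/4,1/4]^n$ of some cube $Q$. Give the active cells of gate $j$ a common fair sign $\theta_j$, independently across gates, and give all other cells weight zero. Then $|\Delta_j|\ge N/10$.

*Hiding a sign.* Condition on the sample locations and on all parameters outside gate $j$. Let $t_k$ be the local coordinates of the samples in one pair $Q\cup Q'$. They are almost surely distinct.

Reversing $\theta_j$ changes $a$ by $O(r^s)$ at samples in active cells, and does not change it at other samples. All observations in the pair are restored by adding to the power series a polynomial of the form
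$$\sum_{k\ {\rm active}}c_k\prod_{k'\ne k}\frac{\langle t-t_{k'},\,t_k-t_{k'}\rangle}{|t_k-t_{k'}|^2},\qquad|c_k|\le C(r/d)^s.$$
The $\ell^1$ norm of coefficients is submultiplicative. By the Cauchy–Schwarz inequality, the sum of the squared coefficients of this polynomial is at most
$$C(r/d)^{2s}\sum_{k\ {\rm active}}\ \prod_{k'\ne k}\frac C{|t_k-t_{k'}|^2}.\tag{22}$$
Here the number of active samples has been absorbed into the constants in the product.

The square root of the density of $\upsilon_\alpha$ belongs to $H^1(\mathbb R)$. A shift by $\mu$ therefore has squared Hellinger distance at most $C\mu^2$. This distance is subadditive over products, cannot increase under measurable maps, and controls total variation (Tsybakov, 2009, Chapter 2). Hence the squared Hellinger distance between the data laws for $\theta_j=\pm1$ is at most a constant times the sum of (22) over the pairs in gate $j$.

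*Averaging over the locations.* Discard the event that two samples in the same pair have $|t_k-t_{k'}|<M^{-2}$. Its probability is $O(M^{2-2n})=o(1)$.

Given an active sample, each other sample contributes an independent factor to the product in (22), equal to one if it falls outside the pair. The mean of this factor is at most
$$1+Cd^n\int_{M^{-2}\le|t|\le\sqrt n}|t|^{-2}dt\le1+Cd^nL,$$
because $n\ge2$. The product thus has mean at most $\exp(CMd^nL)\le C$.

The expected number of active samples in the gate is at most $CMNr^n$. So the expected squared Hellinger distance is at most
$$o(1)+C(r/d)^{2s}Mr^{n-\gamma}\le o(1)+C/L.$$

Each $\hat\theta_j$ is consequently wrong with probability at least $1/2-o(1)$. With probability at least $1/4$, (17) gives regret at least $cr^s-Cd^{2s}\ge c'r^s$. Since $d^{-n}=r^{-s\alpha_{\rm iid}}$, we conclude that
$$M_{\rm iid}(\varepsilon)\ge c\,\varepsilon^{-\alpha_{\rm iid}}/\log(1/\varepsilon).$$
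This completes the proof of Theorem 1. □

## 6. Conclusions

For the class $\Sigma(s,\Lambda)$, the number of exact samples needed for constrained optimal control has been determined up to logarithmic factors under three kinds of sampling. Independent uniform samples have a better exponent than every deterministic scheme, although the problem contains no noise. Random clusters at many scales have the best exponent of any batch chosen in advance. For $s\ge2$, adaptive exploration cannot improve that exponent, which gives a precise sense in which off-policy data solve the exploration problem.

For $1\le s<2$, the exponent of randomized adaptive sampling is not determined here. It lies between the exponent in (21) and $\alpha_{\rm off}$. The controller constructed is a sampled-data feedback, and no bound on its computational cost is claimed.
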